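\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{\bf Detectable Misspecification in Residual Plots for Regression Models with Semicontinuous Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression models with semicontinuous outcomes can be checked with the QQ plot of the residuals of Yang (2024), which approximate uniform model errors when the model is correct. We ask which misspecifications can be detected from this plot. The errors can be exactly uniform although the probabilities of zero are badly wrong. However, the residuals contain more information than the errors they estimate. We derive the limiting distribution of their spacings, which is not exponential, and show that the sorted residuals alone identify the calibration curve of the zero part and the distribution of the Cox--Snell residuals of the positive outcomes. Under regularity conditions, a misspecification can be detected consistently from the plot if and only if one of these two functions is wrong. When the errors are uniform, Greenwood's statistic of the residuals converges at the root-$n$ rate to the Brier score of the zero part, plus a constant free of the model. We also give nonrandomized residuals whose QQ plot leaves the diagonal under every detectable misspecification.
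\end{abstract}

\section{Introduction}\label{sec:intro}

Insurance claims, medical costs, and precipitation amounts equal zero with positive probability and are otherwise continuous. A regression model for such an outcome, whether of Tobit, Tweedie, or two-part form, makes two statements about each individual. It gives a probability of zero, and it gives a distribution for the positive amount. Either statement can be wrong.

The point mass prevents the residuals of \citet{cox} from being uniform. \citet{dunn} restore uniformity by adding noise. \citet{yang} avoids the noise by applying a second probability integral transform, estimated from the fitted probabilities of zero. Under a correct model, the resulting residuals differ by $O_p(n^{-1/2})$ from independent uniform variables, called the model errors. The model is then judged from the QQ plot, that is, from the sorted residuals. The behavior of the plot under misspecification was studied there by simulation.

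A wrong model can have uniform probability integral transforms \citep{hamill,gbr}. The closest work to ours is \citet{resin}, who study the population condition behind Yang's residuals under the name of double PIT calibration. They show that it is equivalent to auto-calibration for binary outcomes, while in general it neither implies nor follows from several other notions of calibration. These results concern the distribution of the errors. Since the residuals converge to the errors, one may expect any misspecification with uniform errors to be undetectable from the plot.

The spacings of the residuals show that this is not so. The rescaled spacings of a uniform sample are asymptotically exponential, and their mean square, the statistic of \citet{greenwood}, tends to 2 \citep{pyke}. \citet{wells} treat continuous samples with estimated parameters. Transforming a sample by the empirical distribution function of an independent sample gives instead the spacing frequencies of \citet{dixon} and \citet{holst}. Yang's transform has a continuous part as well as jumps, and the outcomes decide which jumps are occupied by residuals. The spacings therefore retain a record of the outcomes. Neighbors in the ranking of predicted probabilities were recently used to measure calibration by \citet{chatterjee}, who observe the predictions and the binary outcomes. The QQ plot shows neither.

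In this article, we determine which misspecifications can be detected from the sorted residuals. Uniformity of the errors says that a sum of two functions, one for each part of the model, is correct. We show that the sorted residuals identify the two functions separately, and we construct one test that is consistent whenever either is wrong. Conversely, when both are correct, no test based on the plot is consistent. The converse builds on the broken sample problem of \citet{bai} and \citet{jiao}.

Section \ref{sec:main} derives the distribution of the spacings, states the main results, and modifies the residuals so that the additional information becomes visible. Section \ref{sec:ex} gives examples in closed form, and Section \ref{sec:con} concludes. The assumptions and proofs are collected in the appendix.

\section{Information in the Sorted Residuals}\label{sec:main}

Consider a working model
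$$F(y|\mathbf{x})=p_0(\mathbf{x})+(1-p_0(\mathbf{x}))G(y|\mathbf{x}),\qquad y\geq0,$$
where $G(\cdot|\mathbf{x})$ is a continuous distribution function on $(0,\infty)$. Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\X,Y)$, which need not follow the model. Except in Section \ref{sec:est}, the model is fixed, as in out-of-sample validation. Write
$$P=p_0(\X),\qquad V=F(Y|\X),\qquad Z=1(Y=0).$$
Let $K$ and $k$ be the distribution function and density of $P$, and let $\hat K$ be the empirical distribution function of $P_1,\ldots,P_n$. With $H(s)=sK(s)$, the errors and residuals of \citet{yang} are
$$e_i=H(V_i),\qquad \hat r_i=V_i\hat K(V_i).$$
Whether or not the model is correct,
\begin{equation}\label{eq:close}
\max_i|\hat r_i-e_i|\leq\|\hat K-K\|_\infty=O_p(n^{-1/2}).
\end{equation}

We describe the fit of the two parts by the functions $q$ and $\rho$ defined by
$$q(s)=\Pr(Y=0|P=s),\qquad \Pr(Y>0,V\leq s)=\int_0^s\rho(t)\,dt.$$
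Thus $q$ is the calibration curve of the zero part, and $\rho$ is the subdensity of the Cox--Snell residuals of the positive outcomes. Under a correct model, $V$ given $P$ is distributed as the maximum of $P$ and an independent uniform variable. Hence, for almost every $s$,
\begin{equation}\label{eq:two}
q(s)k(s)=sk(s)\quad\text{and}\quad\rho(s)=K(s).
\end{equation}
We call a model \emph{partwise calibrated} if \eqref{eq:two} holds.

In general, $V$ has density $v=qk+\rho$. It takes values in $[s_0,1]$, where $s_0=\sup\{s:K(s)=0\}$, and $H$ is strictly increasing on this interval. The errors are therefore uniform if and only if $v=H'$, that is,
\begin{equation}\label{eq:sum}
q(s)k(s)+\rho(s)=sk(s)+K(s)\quad\text{almost everywhere}.
\end{equation}
By \eqref{eq:close}, this is also the condition for the QQ plot to converge to the diagonal. It is only the sum of the two equations in \eqref{eq:two}, so a defect in one part can cancel a defect in the other.

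Now consider the rescaled spacings $S_i=n(\hat r_{(i+1)}-\hat r_{(i)})$ of the sorted residuals. For $1\leq i<n$,
\begin{equation}\label{eq:spacing}
S_i=n\hat K(V_{(i)})\,(V_{(i+1)}-V_{(i)})+V_{(i+1)}\,\#\{j:V_{(i)}<P_j\leq V_{(i+1)}\}.
\end{equation}
Three types of points enter this formula:
\begin{itemize}
\item[(I)] the values $P_j=V_j$ of zero outcomes, with subdensity $qk$;
\item[(II)] the values $P_j$ of positive outcomes, with subdensity $(1-q)k$;
\item[(III)] the values $V_j$ of positive outcomes, with subdensity $\rho$.
\end{itemize}
Near a point $s$, on the scale $1/n$, they resemble independent Poisson processes whose rates are these subdensities at $s$. For such processes on $(0,\infty)$, let $\tau$ be the first point of type I or III, and let $J$ count the points of type I or II in $(0,\tau]$. The counterpart of \eqref{eq:spacing} is $S=K(s)\tau+sJ$. Conditioning on the first point of any type shows that $\psi_s(\theta)=\E\exp(-\theta S)$ satisfies
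$$\psi_s(\theta)=\frac{\rho+qk\exp(-\theta s)+(1-q)k\exp(-\theta s)\psi_s(\theta)}{\theta K+k+\rho},$$
with all functions evaluated at $s$. Setting $a=k/K$ and $b=\rho/K$, we obtain
\begin{equation}\label{eq:psi}
\psi_s(\theta)=\frac{b+aq\exp(-\theta s)}{\theta+a+b-a(1-q)\exp(-\theta s)}.
\end{equation}
The mean of $S$ is $H'(s)/v(s)$, the slope of the limiting QQ curve. The rest of its distribution depends on $q$ and $\rho$ separately.

\subsection{Theoretical Properties}\label{sec:theo}

Let $\Lambda$ be the distribution of $(H(V),S)$, where $S$ given $V=s$ has Laplace transform \eqref{eq:psi}. Its empirical counterpart
$$\Lambda_n=\frac1n\sum_{i=1}^{n-1}\delta_{(\hat r_{(i)},S_i)}$$
is a function of the sorted residuals only. Our basic condition, Assumption \ref{as:den}, asks that $k$ be bounded and that $(P,V)$ have a density on $\{Y>0\}$. It imposes no smoothness.

\begin{theorem}\label{th:limit}
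Suppose that Assumption \ref{as:den} holds.
\begin{itemize}
\item[(a)] With probability one, $\Lambda_n$ converges weakly to $\Lambda$.
\item[(b)] Among distributions with $v>0$ almost everywhere on $(s_0,1)$, which include all those with uniform errors, $\Lambda$ determines $K$, and it determines $qk$ and $\rho$ almost everywhere.
\end{itemize}
\end{theorem}

In the limit, the plot thus reveals the distribution of the predicted probabilities of zero and their whole calibration curve. The errors do not, because they are an independent uniform sample whenever \eqref{eq:sum} holds. The additional information comes from using $\hat K$ in place of $K$.

Formula \eqref{eq:psi} also suggests a test. The density of $S$ at the origin is $b$, which equals one under a correct model whatever $K$ may be. So the near ties among the residuals should be spread over $(0,1)$ at unit rate. Let $\epsilon_n=n^{-1/5}$ and $\eta_n=n^{-1/20}$, and define
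$$T_n(t)=\frac{2}{n\epsilon_n^2}\sum_{i=1}^{n-1}(\hat r_{(i)}-t)_+(\epsilon_n-S_i)_+.$$
We reject the model if
\begin{equation}\label{eq:test}
\max_i\left|\hat r_{(i)}-\frac in\right|>\eta_n\quad\text{or}\quad\sup_{\eta_n\leq t\leq1}\left|T_n(t)-\frac{(1-t)^2}{2}\right|>\eta_n.
\end{equation}
The next theorem is our main result. Assumption \ref{as:ratio}, used in its second part, asks that the true density of $(P,V)$ on $\{Y>0\}$ be a positive and bounded multiple of the density under the model.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{as:den} holds.
\begin{itemize}
\item[(a)] The probability of \eqref{eq:test} tends to zero if the model is correct, and it tends to one if the model is not partwise calibrated.
\item[(b)] If the model is partwise calibrated and Assumption \ref{as:ratio} holds, then the distribution of $(\hat r_{(1)},\ldots,\hat r_{(n)})$ is mutually contiguous with the distribution it would have if the outcomes were generated from the model, with the same covariate distribution.
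\end{itemize}
\end{theorem}

In case (b), no test of level $\alpha<1$ based on the sorted residuals has power tending to one, even if the alternative is known. Hence the boundary of consistent detection is \eqref{eq:two} and not \eqref{eq:sum}.

The test \eqref{eq:test} is tuned for ease of proof. The next result shows that part of the additional information is available at the parametric rate. Put $\hat r_{(0)}=0$ and $\hat r_{(n+1)}=1$, and define Greenwood's statistic
$$\Gamma_n=n\sum_{i=0}^n(\hat r_{(i+1)}-\hat r_{(i)})^2.$$

\begin{theorem}\label{th:green}
Suppose that Assumption \ref{as:den} holds and the errors are uniform. Then $\Gamma_n$ converges in mean square to
$$\Gamma=2-\Pr(Y=0)+\E\left[\{p_0(\X)-1(Y=0)\}^2\right].$$
If the density ratio $w$ of Assumption \ref{as:den} satisfies
\begin{equation}\label{eq:tail}
\Pr\{Y>0,\ w(P,V)>x\}\leq C/x\quad\text{for all }x>0,
\end{equation}
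then $\E(\Gamma_n-\Gamma)^2\leq c(1+C)^2/n$ for all $n\geq2$, where $c$ is an absolute constant.
\end{theorem}

By Markov's inequality, \eqref{eq:tail} holds whenever the true distribution has finite chi-square divergence from the model. The last term of $\Gamma$ is the expected score of \citet{brier} for the zero part, and the other terms do not depend on the model. Among models with straight QQ plots, the one with the most evenly spaced residuals therefore predicts zeros best. For a correct model, $\Gamma=2-\E(P^2)<2$, so the classical null distribution of Greenwood's statistic does not apply to these residuals.

\subsection{Estimated Parameters}\label{sec:est}

Suppose now that the model has a parameter $\bm\beta$, estimated from the same sample. Estimation typically moves each $V_i$ by order $n^{-1/2}$, far more than a spacing, and so changes which residuals are neighbors. The limit is nevertheless unaffected.

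\begin{theorem}\label{th:est}
Under Assumption \ref{as:est}, let $\Lambda_n$ be computed from the fitted model, and let $\Lambda$ correspond to the limit $\bm\beta^*$ of the estimator. Then $\int\phi\,d\Lambda_n\to\int\phi\,d\Lambda$ in probability for every bounded Lipschitz function $\phi$.
\end{theorem}

The estimator may converge at any rate, and the model may be misspecified. The identification in Theorem \ref{th:limit} thus extends to in-sample residuals.

\subsection{Residuals That Display Both Parts}\label{sec:new}

Spacings are hard to judge by eye, but the same information can be moved into the shape of the plot. Split $s\hat K(s)$ into its jump part and its continuous part,
$$\hat A(s)=\frac1n\sum_{j=1}^nP_j1(P_j\leq s),\qquad\hat B(s)=\frac1n\sum_{j=1}^n(s-P_j)_+.$$
Yang's residual is $\hat A(V_i)+\hat B(V_i)$. We place the two parts end to end instead, and define
$$r_i^*=\begin{cases}\hat A(V_i),&Y_i=0,\\ \hat A(1)+\hat B(V_i),&Y_i>0.\end{cases}$$
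These residuals use the same inputs and no added noise. They are related in spirit to checking the two parts separately, as in \citet{shi}.

\begin{proposition}\label{pr:new}
Under Assumption \ref{as:den}, the following are equivalent.
\begin{itemize}
\item[(i)] The model is partwise calibrated.
\item[(ii)] The almost sure weak limit of the empirical distribution of the $r_i^*$ is uniform on $(0,1)$.
\item[(iii)] Both the error $H(V)$ and the randomized residual $ZUP+(1-Z)V$ of \citet{dunn} are uniform, where $U$ is an independent uniform variable.
\end{itemize}
\end{proposition}

\section{Examples}\label{sec:ex}

\subsection{Incorrect Probabilities of Zero with a Straight Plot}

Many calibration curves can be concealed by a matching defect in the positive part.

\begin{proposition}\label{pr:blind}
Fix a working model and a covariate distribution for which $k$ is bounded. Let $q:[0,1]\to[0,1]$ be measurable, with
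$$b(s)=1+\{s-q(s)\}k(s)/K(s)\geq0,\qquad s_0<s<1.$$
Given $\X$, let $Y=0$ with probability $q(P)$. Otherwise let $Y=F^{-1}(V|\X)$, where $V$ has hazard rate $b(t)/(1-t)$ on $(P,1)$. Then the errors are exactly uniform.
\end{proposition}

The condition holds whenever $q(s)\leq s$, so any overprediction of zeros can be concealed. For a concrete case, let $X$ be uniform on $(0,1)$. Let the working model have $p_0(X)=X$ and a standard exponential positive part. For $\gamma\in[0,1]$, let the true probability of zero be $\gamma X$, and let the true positive part be exponential with rate $2-\gamma$. Then
$$\Pr(V>t|P=p,Y>0)=\left(\frac{1-t}{1-p}\right)^{2-\gamma},\qquad p<t<1,$$
which is the construction of Proposition \ref{pr:blind} with $b=2-\gamma$.

The model is correct when $\gamma=1$. When $\gamma=0$, it predicts that half of the outcomes are zero, although none are. The QQ plot converges to the diagonal for every $\gamma$. However, $w(p,t)\leq2/(1-p)$, so \eqref{eq:tail} holds and Theorem \ref{th:green} gives
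$$\Gamma_n=\frac{7-2\gamma}{3}+O_p(n^{-1/2}).$$
Thus $\gamma$ can be estimated at the root-$n$ rate from the sorted residuals, while the joint distribution of the errors does not depend on $\gamma$. The limiting density of the $r_i^*$ is $\gamma$ on $(0,1/2)$ and $2-\gamma$ on $(1/2,1)$, so their QQ plot shows the defect directly.

\subsection{An Undetectable Misspecification}

Keep the same working model, and let its probabilities of zero be correct. Let $g$ equal $1$ on $(0,1/4)$, $-1$ on $(1/4,1/2)$, and $0$ elsewhere. Given $X=p$, let $V$ have subdensity $w(p,t)=1+0.9\,g(p)g(t-1/2)$ on $(p,1)$. Since $g$ integrates to zero, \eqref{eq:two} and Assumption \ref{as:ratio} hold.

The predicted upper quartile is then exceeded with probability $0.025$ when $X<1/4$, and with probability $0.475$ when $1/4<X<1/2$. By Theorem \ref{th:main}, no test based on the sorted residuals detects this consistently. One has to look at which outcome goes with which covariate value.

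\section{Conclusions}\label{sec:con}

We characterized the misspecifications that can be detected from the QQ plot of Yang's residuals. The limiting curve checks the sum of the two equations in \eqref{eq:two}, and the spacings separate them. Under our regularity conditions, nothing else can be detected consistently. For practice, the residuals of Section \ref{sec:new} check both equations in one plot.

Theorems \ref{th:main} and \ref{th:green} concern a given model, as in out-of-sample validation. For in-sample residuals we proved the limit of the spacings and the resulting identification, but not the contiguity statement or the convergence of $\Gamma_n$. We have not studied finite-sample power by simulation.

\appendix

\section{Proofs}

\begin{assumption}\label{as:den}
$P$ has a bounded density $k$. On the event $\{Y>0\}$, the pair $(P,V)$ has a Lebesgue subdensity, written $k(p)w(p,t)$ for $0<p<t<1$.
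\end{assumption}

The first condition is also assumed by \citet{yang}. The second holds whenever the true positive part is absolutely continuous with respect to $G(\cdot|\X)$. A correct model has $w=1$.

\begin{assumption}\label{as:ratio}
There is a constant $C$ such that $0<w\leq C$.
\end{assumption}

\begin{assumption}\label{as:est}
Write $P_{\bm\beta}$ and $V_{\bm\beta}$ for $P$ and $V$ at $\bm\beta\in\mathbb R^d$. The estimator $\hat{\bm\beta}$ converges in probability to a point $\bm\beta^*$ at which Assumption \ref{as:den} holds. The distribution of $(P_{\bm\beta},V_{\bm\beta},Z)$ is continuous in total variation at $\bm\beta^*$. On a ball around $\bm\beta^*$,
$$|P_{\bm\beta}-P_{\bm\beta'}|+|V_{\bm\beta}-V_{\bm\beta'}|\leq L(\X,Y)|\bm\beta-\bm\beta'|,\qquad\E L(\X,Y)<\infty.$$
\end{assumption}

We begin with three lemmas. Let $\mathcal F$ be the class of functions $\phi$ on $[0,1]\times[0,\infty)$ with $|\phi|\leq1$ and $|\phi(u,x)-\phi(u',x')|\leq|u-u'|+|x-x'|$. For $m\leq n$ pairs $(p_j,t_j)\in[0,1]^2$, put $D(s)=s\,\#\{j:p_j\leq s\}$ and
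$$\Phi=\sum_{i=1}^{m-1}\phi\left(D(t_{(i)})/n,\ D(t_{(i+1)})-D(t_{(i)})\right).$$
For the $n$ pairs $(P_j,V_j)$, we have $\Phi=n\int\phi\,d\Lambda_n$.

\begin{lemma}\label{le:bd}
For $\phi\in\mathcal F$, deleting one pair changes $\Phi$ by at most 5. Consequently, for any distribution of $(P,V)$ and any $x>0$,
$$\Pr\left(\left|\int\phi\,d\Lambda_n-\E\int\phi\,d\Lambda_n\right|>x\right)\leq2\exp(-nx^2/50).$$
The values of $\E\int\phi\,d\Lambda_n$ under two distributions of $(P,V)$ differ by at most 10 times their total variation distance.
\end{lemma}

\begin{proof}
First delete $t_j$ and keep $D$ fixed. This removes at most two terms and creates at most one, changing $\Phi$ by at most 3. Then subtract from $D$ the function $s1(p_j\leq s)$, which is nondecreasing with values in $[0,1]$. Each first argument changes by at most $1/n$, and the absolute changes in the second arguments sum to at most 1. This gives the bound 5, so replacing a pair changes $\Phi$ by at most 10. The tail bound is the bounded differences inequality \citep{mcd}. The last claim follows by coupling the two samples optimally, one observation at a time.
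\end{proof}

\begin{lemma}\label{le:double}
Let $\Delta(s,h)=\Pr(s<P<V\leq s+h)$. Under Assumption \ref{as:den}, $\Delta(s,h)/h\leq\|k\|_\infty$, and $\Delta(s,h)/h\to0$ as $h\downarrow0$ for almost every $s$.
\end{lemma}

\begin{proof}
The bound is immediate. Let $k_m$ be the subdensity of $P$ on the event $\{0<V-P\leq1/m\}$. By Lebesgue's differentiation theorem, $\limsup_{h\downarrow0}\Delta(s,h)/h\leq k_m(s)$ for all $m$ and almost every $s$. Since $\int k_m\to0$, we have $\inf_mk_m=0$ almost everywhere.
\end{proof}

\begin{lemma}\label{le:broken}
Let $\pi$ be a distribution on $\mathbb R^2$ with a square integrable density $f$ relative to the product $\pi^\circ$ of its marginals. Write its singular value decomposition as
$$f(x,y)=1+\sum_{l\geq1}\lambda_l\alpha_l(x)\tilde\alpha_l(y),\qquad\lambda_1\geq\lambda_2\geq\cdots\geq0,$$
and suppose that $\lambda_1<1$. Let $Q_m$ and $Q_m^\circ$ be the joint distributions of the two separately sorted coordinate lists of $m$ independent draws from $\pi$ and $\pi^\circ$, respectively. Then $Q_m$ and $Q_m^\circ$ are mutually contiguous.
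\end{lemma}

\begin{proof}
Let $L_m=dQ_m/dQ_m^\circ$ and $\kappa_j=\prod_{l\leq j}(1-\lambda_l^2)^{-1}$. Under the stated conditions, \citet[Theorem 1]{bai} show that $\E^\circ L_m^2\to\kappa_\infty<\infty$; see also \citet[Corollary 1 and Remark 1]{jiao}. We identify the limit of $L_m$ by the second moment argument of \citet{janson}.

Let $W_m$ be the vector of the sums $m^{-1/2}\sum_i\alpha_l(x_i)$ and $m^{-1/2}\sum_i\tilde\alpha_l(y_i)$, $l\leq j$. It is a function of the sorted lists. Under $Q_m^\circ$, it converges in distribution to a standard normal vector. Under $Q_m$, it converges to $j$ independent normal pairs with correlations $\lambda_1,\ldots,\lambda_j$. Let $\ell_j$ be the density of the second limit relative to the first. Evaluated at a standard normal sequence, $\ell_j$ is a product martingale with positive factors and $\E\ell_j^2=\kappa_j$. It converges in mean square to a limit $\ell_\infty$ with mean one, which is almost surely positive by Kakutani's theorem. For $R>0$,
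$$\lim_m\E^\circ\{L_m-\ell_j(W_m)\wedge R\}^2=\kappa_\infty-2\E\{\ell_j(\ell_j\wedge R)\}+\E(\ell_j\wedge R)^2.$$
The right side tends to $\kappa_\infty-\kappa_j$ as $R\to\infty$, and then to zero as $j\to\infty$. Hence $L_m$ converges in distribution to $\ell_\infty$ under $Q_m^\circ$. Le Cam's first lemma gives contiguity in both directions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
(a) A countable subset of $\mathcal F$ determines weak convergence. By Lemma \ref{le:bd} and the Borel--Cantelli lemma, it suffices to show that $\E\int\phi\,d\Lambda_n\to\int\phi\,d\Lambda$ for $\phi\in\mathcal F$. Let $S^+$ be the rescaled spacing immediately above $\hat r_1$. By symmetry,
\begin{equation}\label{eq:palm}
\E\int\phi\,d\Lambda_n=\int\E\{\phi(\hat r_1,S^+)|V_1=s\}\,v(s)\,ds,
\end{equation}
where $\phi(\hat r_1,S^+)$ is read as zero if $\hat r_1$ is the largest residual.

Fix $s\in(s_0,1)$ with $v(s)>0$ that is a Lebesgue point of $qk$, $k$, and $\rho$, and at which the limit in Lemma \ref{le:double} holds. Almost every value of $V_1$ has these properties. For a bounded interval $I\subset(0,\infty)$, each of the other $n-1$ observations puts a point of a given type in $s+I/n$ with probability $(|I|f+o(1))/n$, where $f$ is the subdensity of that type at $s$. For fixed $x$, it puts two points in $(s,s+x/n]$ with probability $\Delta(s,x/n)=o(1/n)$. By the Poisson limit of the multinomial distribution, the points to the right of $s$, rescaled by $n$, converge to the three independent Poisson processes of Section \ref{sec:main}.

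Since $v(s)>0$, the time $\tau$ is finite. Also $\hat K(s)\to K(s)$ in probability, and $P_1\leq s$ does not enter the count in \eqref{eq:spacing}. Therefore $(\hat r_1,S^+)$ converges in conditional distribution to $(H(s),K(s)\tau+sJ)$. Dominated convergence in \eqref{eq:palm} proves (a).

(b) Let $\sigma:(0,1]\to(s_0,1]$ be the inverse of $H$. Both maps are locally Lipschitz, and the first marginal of $\Lambda$ is equivalent to Lebesgue measure. Thus $\Lambda$ determines $\psi=\psi_{\sigma(u)}$ for almost every $u$. Fix such a $u$, put $s=\sigma(u)>0$, and take all limits below as $\theta\to\infty$.

From \eqref{eq:psi}, $b=\lim\theta\psi(\theta)$. If $b>0$, then $a=\lim\{b/\psi(\theta)-\theta-b\}$. If also $a>0$, we know the function
$$\chi(\theta)=\frac{(\theta+a+b)\psi(\theta)-b}{a}=\exp(-\theta s)\{q+(1-q)\psi(\theta)\}.$$
The factor in braces lies between $\psi(\theta)\sim b/\theta$ and 1. Hence $s=-\lim\theta^{-1}\log\chi(\theta)$ and $q=\lim\exp(\theta s)\chi(\theta)$. If $b=0$, then $aq>0$, and we obtain in turn
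\begin{gather*}
s=-\lim\theta^{-1}\log\psi(\theta),\qquad aq=\lim\theta\exp(\theta s)\psi(\theta),\\
a=\lim\{aq\exp(-\theta s)/\psi(\theta)-\theta\}.
\end{gather*}
In every case, including $a=0$, the quantities $b$, $aq$, and $a/(1+as)$ are known functions of $u$. Since $a/(1+as)=k(s)/H'(s)$, a change of variables gives
$$K(\sigma(u))=\int_0^u\frac{a}{1+as}\,du',\qquad\sigma(u)=\frac{u}{K(\sigma(u))}.$$
This determines $\sigma$ and $K$, and then $\rho=bK$ and $qk=aqK$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) By \eqref{eq:close}, the first statistic in \eqref{eq:test} is $O_p(n^{-1/2})$ if the errors are uniform, and it stays away from zero in probability otherwise. We may therefore assume that $v=H'$. Then $\rho\leq v\leq1+\|k\|_\infty$. The constants below depend only on $\|k\|_\infty$.

We compute $\E T_n(t)$ from \eqref{eq:palm}. Write $\epsilon=\epsilon_n$ and $\omega(x)=2(\epsilon-x)_+/\epsilon^2$, a probability density on $(0,\infty)$. Let $\eta_n\leq t\leq1$, so that $t>\epsilon$, and put $h=\epsilon/(nt)$. Given $V_1=s$, compare
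\begin{align*}
\xi&=(\hat r_1-t)_+\,\omega(S^+),\\
\xi'&=\sum_{j\geq2}(s\hat K(s)-t)_+\,\omega\{n\hat K(s)(V_j-s)\}\,1(Y_j>0,\ s<V_j\leq s+h).
\end{align*}
Both vanish unless $\hat r_1>t$, in which case $s>t$ and $\hat K(s)>t$. By \eqref{eq:spacing}, $S^+<\epsilon$ then requires the first point to the right of $s$ to be of type III and to lie in $(s,s+h]$. Let $N$ be the number of points of all types in that interval. It follows that $\xi=\xi'$ when $N\leq1$. Therefore, with expectations conditional on $V_1=s$,
\begin{align*}
\E|\xi-\xi'|&\leq\frac2\epsilon\E\{N(N-1)\}\leq\frac2\epsilon\left\{(nh\|k+\rho\|_\infty)^2+2n\Delta(s,h)\right\}\\
&=O\left(\frac{\epsilon}{t^2}+\frac{\Delta(s,h)}{th}\right).
\end{align*}
Each summand of $\xi'$ is Lipschitz in $\hat K(s)$ with constant $4/(\epsilon t)$, and its indicator has expectation $O(h)$. Given observations $1$ and $j$, the mean of $|\hat K(s)-K(s)|$ is $O(n^{-1/2})$. So replacing $\hat K(s)$ by $K(s)$ changes $\E\xi'$ by $O(n^{-1/2}t^{-2})$. Consequently,
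\begin{equation}\label{eq:mean}
\begin{split}
\E T_n(t)={}&\int(H(s)-t)_+\frac{\bar\rho_n(s)}{K(s)}H'(s)\,ds\\
&+O\left(\frac\epsilon{t^2}+\frac1t\int_0^1\frac{\Delta(s,h)}{h}\,ds\right),
\end{split}
\end{equation}
where $\bar\rho_n(s)=\int_0^\epsilon\omega(x)\rho\{s+x/(nK(s))\}\,dx$ and $\rho$ is zero beyond 1.

Suppose that the model is correct. Then $\Delta(s,h)=O(h^2)$, and $\bar\rho_n(s)=K(s)+O(h)$ whenever $H(s)>t$ and $s\leq1-h$. Uniformly over $\eta_n\leq t\leq1$,
$$\E T_n(t)=(1-t)^2/2+O(\epsilon_n/\eta_n^2)=(1-t)^2/2+o(\eta_n).$$
The function $(u-t)_+(\epsilon-x)_+$ belongs to $\mathcal F$. For any distribution, Lemma \ref{le:bd} thus gives
\begin{equation}\label{eq:conc}
\Pr\{|T_n(t)-\E T_n(t)|>\eta_n/2\}\leq2\exp(-n^{1/10}/800).
\end{equation}
Since $T_n$ is Lipschitz with constant $2/\epsilon$, a union bound over a grid of mesh $1/n$ shows that the rejection probability tends to zero.

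Suppose instead that \eqref{eq:two} fails. As \eqref{eq:sum} holds, $b\neq1$ on a subset of $(s_0,1)$ of positive measure. For fixed $t>0$, apply Lebesgue's differentiation theorem, Lemma \ref{le:double}, and dominated convergence in \eqref{eq:mean}. Together with \eqref{eq:conc}, this gives
$$T_n(t)\to\int_0^1(u-t)_+\,b(\sigma(u))\,du\quad\text{in probability}.$$
The second derivative of the limit is $b\circ\sigma$ almost everywhere. The limit therefore differs from $(1-t)^2/2$ for some $t\in(0,1)$, and the rejection probability tends to one.

(b) Let $\pi$ be the distribution of $(P,V)$ given $Y>0$. By \eqref{eq:two}, its marginal densities are $(1-p)k(p)/z$ and $K(t)/z$, where $z=1-\E P$. They are the same as under the model. The density of $\pi$ relative to their product is
$$f(p,t)=\frac{z\,w(p,t)1(p<t)}{(1-p)K(t)}.$$
Choose $s_1<1$ with $K(s_1)=1/2$. Splitting the integral at $t=s_1$ gives
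$$\int f^2\,d\pi^\circ\leq C^2\iint_{s_0<p<t<1}\frac{k(p)}{(1-p)K(t)}\,dp\,dt\leq C^2\left(\int_0^{s_1}\frac{dt}{1-t}+2\right)<\infty.$$
The number $\lambda_1$ is the correlation of $\alpha_1(P)$ and $\tilde\alpha_1(V)$ under $\pi$. If it were 1, these variables would be equal almost surely. For every $s\in(s_0,1)$, the rectangle $\{p<s<t\}$ has positive $\pi^\circ$-measure and $f>0$ on it, so $\alpha_1$ would be almost surely constant on $\{p<s\}$. Letting $s\uparrow1$ contradicts the fact that $\alpha_1(P)$ has variance one. Hence $\lambda_1<1$.

The same argument applies under the model, where $w=1$. Let $Q_m^1$ and $Q_m^0$ be the true and model distributions of the sorted $P$ values and sorted $V$ values of $m$ positive outcomes. By Lemma \ref{le:broken}, both are mutually contiguous with the same $Q_m^\circ$, and hence with each other. In particular, for every $x>0$ there are $\delta>0$ and $m_0$ such that, for all events $\mathcal A$,
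\begin{equation}\label{eq:contig}
m\geq m_0,\quad Q_m^0(\mathcal A)\leq\delta\quad\Longrightarrow\quad Q_m^1(\mathcal A)\leq x.
\end{equation}

The sorted residuals are a function of these two lists and the sorted $P$ values of the zero outcomes. By \eqref{eq:two}, the last list and the number $M_n$ of positive outcomes have the same joint distribution under the truth and the model. Given them, the first two lists have distribution $Q_{M_n}^1$ or $Q_{M_n}^0$. Suppose that an event determined by the sorted residuals has model probability $x_n\to0$. By \eqref{eq:contig} and Markov's inequality, its true probability is at most $\Pr(M_n<m_0)+x_n/\delta+x$. Since $M_n\to\infty$ in probability and $x$ is arbitrary, the true probability tends to zero. The reverse direction is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:green}]
Let $\nu_j$ be the conditional distribution of $H(\max(U,P_j))$ given $P_j$, with $U$ an independent uniform variable. Then $\E\nu_j$ is Lebesgue measure on $(0,1)$, and $n\hat r_i=\sum_j\nu_j[0,e_i]$. The errors cut $(0,1]$ into cells $I_i=(e_{(i)},e_{(i+1)}]$, where $e_{(0)}=0$ and $e_{(n+1)}=1$, and
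\begin{equation}\label{eq:cells}
n\Gamma_n=\sum_{i=0}^n\Big\{\sum_{j=1}^n\nu_j(I_i)\Big\}^2.
\end{equation}

We first compute the mean. Given the data, draw $e_j'$ and $e_j''$ independently from $\nu_j$. Two points $x$ and $y$ share a cell exactly when no error lies in $[x\wedge y,x\vee y)$. Expanding \eqref{eq:cells} gives
$$\E\Gamma_n=\Pr(e_1',e_1''\text{ share a cell})+(n-1)\Pr(e_1',e_2'\text{ share a cell}).$$
Put $\zeta_n=\E\{(1-|e_1-e_1'|)^{n-1}1(e_1\neq e_1')\}$, and define $\zeta_n'$ in the same way from $(e_1',e_1'')$. The only atom of $\nu_1$ has mass $P_1$, so the first probability lies between $\E P^2$ and $\E P^2+\zeta_n'$.

Let $\mathcal A_j$ be the event that $e_j\in[e_1'\wedge e_2',e_1'\vee e_2')$, and let $W=(1-|e_1'-e_2'|)^{n-2}$. The second probability equals
$$\E\{W(1-1_{\mathcal A_1}-1_{\mathcal A_2}+1_{\mathcal A_1\cap\mathcal A_2})\}.$$
Since $e_1'$ and $e_2'$ are independent uniform variables, $\E W=2/n$. Given the data, the event $e_1=e_1'$ has probability $Z_1P_1$, and on it $\mathcal A_1$ means $e_2'>e_1$. Integrating over $e_2'$, we get
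$$(n-1)\E\{W1_{\mathcal A_1}1(e_1=e_1')\}=\E\{Z_1P_1(1-e_1^{n-1})\}=\E(ZP)+O(1/n).$$
On $\mathcal A_1$ we have $|e_2'-e_1'|\geq|e_1-e_1'|$, so the same integration gives
$$(n-1)\E\{W1_{\mathcal A_1}1(e_1\neq e_1')\}\leq2\zeta_n.$$
The event $\mathcal A_2$ is symmetric. The intersection $\mathcal A_1\cap\mathcal A_2$ is impossible when $e_1=e_1'$ and $e_2=e_2'$, so it contributes at most $4\zeta_n$. Altogether,
$$\E\Gamma_n=2+\E(P^2-2ZP)+O(\zeta_n+\zeta_n'+1/n),$$
with an absolute constant. The leading term equals $\Gamma$, and $\zeta_n,\zeta_n'\to0$ by dominated convergence.

For the rate, write $e_1'=H(V_1')$ with $V_1'=\max(U,P_1)$. If $e_1\neq e_1'$, then $V_1'>P_1$ or $V_1>P_1$. Both $e_1$ and $e_1'$ are uniform, so for $0<\delta\leq1$ and $x>0$,
\begin{align*}
\Pr(V_1'>P_1,|e_1-e_1'|\leq\delta)&\leq\int_0^1\Pr(|e_1-H(t)|\leq\delta)\,dt\leq2\delta,\\
\Pr(V_1>P_1,|e_1-e_1'|\leq\delta)&\leq\frac Cx+x\int_0^1\Pr(|H(t)-e_1'|\leq\delta)\,dt\leq\frac Cx+2x\delta.
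\end{align*}
The second line splits on $w(P_1,V_1)>x$ and uses \eqref{eq:tail}. Taking $x=\delta^{-1/2}$ gives $\Pr(0<|e_1-e_1'|\leq\delta)\leq(C+4)\delta^{1/2}$. By Jensen's inequality,
$$\zeta_n\leq(C+4)\int_0^1(n-1)(1-\delta)^{n-2}\delta^{1/2}\,d\delta\leq(C+4)n^{-1/2}.$$
Likewise, $\Pr(0<|e_1'-e_1''|\leq\delta)\leq4\delta$, and so $\zeta_n'\leq4/n$.

It remains to show that $\mathrm{Var}(\Gamma_n)\leq c/n$. Let $\Sigma$ be the sum \eqref{eq:cells} formed from the first $n-1$ observations. Let $M(x)$ be the mass that $\sum_{j<n}\nu_j$ gives to the cell of that sample containing $x$. Adding first the measure $\nu_n$ and then the cut point $e_n$ shows that
$$|n\Gamma_n-\Sigma|\leq1+2\int M(x)\,\nu_n(dx)+\{1+M(e_n)\}^2.$$
Observation $n$ is independent of the function $M$, and both $\E\nu_n$ and the distribution of $e_n$ are uniform. The inequality of \citet{efron} and Jensen's inequality yield
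$$\mathrm{Var}(n\Gamma_n)\leq n\E(n\Gamma_n-\Sigma)^2\leq cn\left\{1+\E\int_0^1M(x)^4\,dx\right\}.$$

Consider the cell $I$ that starts at a specified one of the $n-1$ errors, or at zero. Condition on its endpoints and on the observations, at most two, that define them. The remaining observations are independent, each conditioned on $e_j\notin I$. For each of them, $\nu_j(I)$ lies in $[0,1]$ and has conditional mean at most $\min\{1,|I|/(1-|I|)\}\leq2|I|$. The mass of $I$ therefore has conditional fourth moment at most $c(1+n|I|)^4$. Summing over the $n$ cells, whose lengths are uniform spacings with $\mathrm{Beta}(1,n-1)$ marginals, gives
$$\E\int_0^1M(x)^4\,dx\leq c\,\E\sum_I|I|(1+n|I|)^4\leq c',$$
where $c'$ is an absolute constant. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:est}]
We may take $\phi\in\mathcal F$. Write $\Phi(\bm\beta)$ for $\Phi$ computed from the sample at $\bm\beta$. Choose an $n^{-5}$-net of the ball in Assumption \ref{as:est} with polynomially many points, and let $\tilde{\bm\beta}$ be the net point nearest to $\hat{\bm\beta}$. The tail bound in Lemma \ref{le:bd}, a union bound over the net, continuity in total variation, and Theorem \ref{th:limit}(a) give
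$$\Phi(\tilde{\bm\beta})/n\to\int\phi\,d\Lambda\quad\text{in probability}.$$

Call observation $i$ crowded if $Y_i>0$ and $V_i-P_i\leq2n^{-3}$, or if one of $P_i,V_i$ is within $2n^{-3}$ of one of $P_j,V_j$ for some $j\neq i$. Let $R_n(\bm\beta)$ be the number of crowded observations at $\bm\beta$. A new point crowds at most one previously uncrowded observation on each side. Hence adding an observation increases $R_n$ by between 0 and 5, and the tail and total variation bounds of Lemma \ref{le:bd} also apply to $R_n/n$.

At $\bm\beta^*$, the values $P_1$ and $V_1$ are almost surely Lebesgue points of $k+v$, and $V_1>P_1$ when $Y_1>0$. Given observation 1, its probability of being crowded thus tends to zero. It follows that $\E R_n(\bm\beta^*)=o(n)$, and the preceding argument gives $R_n(\tilde{\bm\beta})=o_p(n)$.

With probability tending to one, $|\hat{\bm\beta}-\tilde{\bm\beta}|\leq n^{-5}$ and $\max_iL(\X_i,Y_i)\leq n^2$. Every $P_i$ and $V_i$ then moves by at most $n^{-3}$ between the two parameter values. Delete from both samples the observations crowded at $\tilde{\bm\beta}$. Among those remaining, all order relations between the $P$ and $V$ values agree in the two samples, so each $D(t_{(i)})$ changes by at most $n^{-2}$. By Lemma \ref{le:bd},
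$$|\Phi(\hat{\bm\beta})-\Phi(\tilde{\bm\beta})|\leq10R_n(\tilde{\bm\beta})+3/n=o_p(n),$$
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:new}]
Almost surely, $\hat A$ and $\hat B$ converge uniformly to $A(s)=\int_0^stk(t)\,dt$ and $B(s)=\int_0^sK(t)\,dt$, and $A(1)+B(1)=1$. The limit in (ii) is therefore the distribution of
$$e^*=ZA(P)+(1-Z)\{A(1)+B(V)\}.$$
Intervals on which $A$ is constant carry no mass of $P$, and those on which $B$ is constant carry no mass of $V$. Hence
$$\Pr\{e^*\leq A(s)\}=\int_0^sqk,\qquad\Pr\{A(1)<e^*\leq A(1)+B(s)\}=\int_0^s\rho.$$
Thus $e^*$ is uniform exactly when these integrals equal $A(s)$ and $B(s)$ for all $s$, which is (i).

For (iii), put $m(t)=\int_t^1\{q(p)-p\}k(p)p^{-1}\,dp$. The randomized residual has density $1+\rho-K+m$, and \eqref{eq:sum} reads $\rho-K=tm'$. So (i) implies (iii). Conversely, (iii) gives $tm'+m=0$ almost everywhere. Then $tm(t)$ is constant on $(0,1]$, and $m(1)=0$ forces $m=0$. Both equations in \eqref{eq:two} follow.
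\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:blind}]
Let $R(s)=(1-s)K(s)$. The definition of $b$ gives $R'+bR/(1-s)=(1-q)k$ almost everywhere on $(s_0,1)$. For $s_0<p\leq s<1$, put $\bar G(p,s)=\exp\{-\int_p^sb(t)(1-t)^{-1}dt\}\leq1$. Since $R(s_0)=0$,
\begin{align*}
\Pr(P\leq s<V)&=\int_{s_0}^s\{1-q(p)\}k(p)\bar G(p,s)\,dp\\
&=\int_{s_0}^s\frac{\partial}{\partial p}\{R(p)\bar G(p,s)\}\,dp=R(s).
\end{align*}
Therefore $\Pr(V\leq s)=K(s)-R(s)=H(s)$. In particular, $V<1$ almost surely, so $Y$ is well defined, and continuity of $G$ gives $F(Y|\X)=V$. Hence $H(V)$ is uniform.
\end{proof}

\end{document}
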